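# Exact Posterior Rates in Finite Normal Mixtures With a Common Unknown Variance

Claude

*Autonomous unpublished manuscript*

Data from a univariate normal mixture with $d$ components are fitted with $N>d$ components, a common unknown variance and Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights. Ishwaran, James and Sun (2001) used this model in all their examples, but their $n^{-1/4}$ posterior rate requires the variance to be known. For a fixed true mixture, a fixed $N$ and all but at most two values of $\alpha$, we determine how fast the posterior of the mixing distribution contracts in the Wasserstein distance. Upper and lower bounds match without logarithmic factors. Depending on $\alpha$, the rate is $n^{-1/2}$, $n^{-1/6}$ or $n^{-1/(2J)}$, where $J$ is the least integer with $dJ(J+1)/2\ge N+2$. If equality holds here, the last case has no exact rate. With $d=1$, $N=15$ and uniform weights the rate is $n^{-1/12}$, whereas $\alpha=1$ gives $n^{-1/2}$ for every $N\ge4$. In each case where we show that the $n^{-1/4}$ rate fails, equal-tailed credible intervals for the variance have limiting coverage zero.

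KEY WORDS: Dirichlet prior; Gauss quadrature; Hankel determinant; Lower bound; Overfitted mixture; Weak identification.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be iid from a distribution $P_0$ with density $f_0=f_{Q_0,\sigma_0}$, where

$$f_{Q,\sigma}(x)=\int\phi_\sigma(x-y)\,Q(dy),\qquad Q_0=\sum_{i=1}^d p_i\,\delta_{y_i}. \tag{1}$$

Here $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density, the $p_i$ are positive and the $y_i$ are distinct. The quantities $Q_0$, $d$ and $\sigma_0$ are unknown, and the analyst works with a conservative bound $N>d$.

Ishwaran, James and Sun (2001, Theorem 2) gave an $n^{-1/4}$ posterior rate for the mixing distribution when the kernel is strongly identified. This covers (1) if $\sigma$ is known. Their data analyses and simulations treat $\sigma$ as unknown, and then strong identification fails, because $\partial\phi_\sigma/\partial\sigma^2=\phi_\sigma''/2$. We ask how much of the $n^{-1/4}$ rate survives.

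The answer depends on the prior for the weights. With their recommended prior and $N\ge4$, the rate improves to $n^{-1/2}$ and no further. With the uniform prior, the exponent tends to zero like $(8N/d)^{-1/2}$ as $N/d$ grows. In that case the posterior underestimates $\sigma$ and uses the surplus atoms to imitate the missing normal noise.

### 1.1 The Prior and the Loss

The prior $\Pi$ takes

$$Q=\sum_{k=1}^N W_k\,\delta_{Z_k},\qquad (W_1,\ldots,W_N)\sim\text{Dirichlet}_N(a,\ldots,a),\qquad a=\alpha/N, \tag{2}$$

with $Z_k$ iid from $H$, and with the weights, the atoms and $\sigma$ independent. We assume throughout that $H$ has a bounded density which is continuous and positive at each $y_i$, and that $\sigma^2$ has a density which is continuous and positive at $\sigma_0^2$. The normal and inverse gamma priors of Ishwaran et al. (2001) qualify. We write $\Pi_n$ for the posterior. All of $Q_0$, $\sigma_0$, $N$ and $\alpha$ are fixed, and $c,C$ denote positive constants that may depend on them and on the prior.

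The error is measured by the Wasserstein distance

$$\|Q-Q_0\|_1=\int\big|Q(-\infty,y]-Q_0(-\infty,y]\big|\,dy .$$

Ishwaran et al. state their rate in total variation. That distance equals one almost surely when $H$ is non-atomic. The lemma of Chen (1995) on which their proof rests concerns $\|\cdot\|_1$, so we read their theorem in this sense.

### 1.2 Earlier Work

For strongly identified kernels, Nguyen (2013) gave posterior rates in Wasserstein distances, and Heinrich and Kahn (2018) separated pointwise from minimax rates. Rousseau and Mengersen (2011) showed that surplus components with a scalar parameter are emptied when $a<1/2$. Ascolani (2026) obtained a nearly $n^{-1/2}$ rate for Dirichlet process location mixtures with a known kernel. These results do not apply to (1) with $\sigma$ unknown.

For that model, Chen and Chen (2003) found an $n^{-1/8}$ rate for maximum likelihood when $d=1$ and $N=2$. Wu and Yang (2020) proved that the minimax rate is $n^{-1/(4N)}$. They also gave a moment estimator with error $O_p(n^{-1/(4(N-d+1))})$ when there are $d$ separated clusters. Ho and Nguyen (2016) studied component-specific variances, and Bariletto, Le, Rinaldo and Ho (2026) gave upper bounds on posterior rates for Dirichlet process mixtures with a shared unknown scale. Minimax bounds and upper bounds do not say how far the posterior under (2) is from a given $Q_0$. To our knowledge, that question has not been answered.

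Several of our tools are borrowed. Hankel determinants were used for (1) by Lindsay (1989), and Gauss quadrature was used for lower bounds by Wu and Yang (2020). The principle that a singular posterior is governed by prior volumes is central to Watanabe (2009). Watanabe and Watanabe (2022) found a phase transition in the Dirichlet parameter for multinomial mixtures. The new work here is the volume calculation for (1), where the common variance couples all $d$ clusters, and the two-sided rates that follow from it.

### 1.3 Outline of Paper

Section 2 replaces the distance between densities by a distance between local moments. Section 3 finds the prior mass of a small neighborhood of $f_0$ and locates most of that mass (Theorem 1). Section 4 gives the posterior rates (Theorem 2), and Section 5 works out examples. The longer proofs are in the Appendix.

## 2. LOCAL MOMENTS

### 2.1 A Moment Distance

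Put $v=\sigma_0^2-\sigma^2$. When $v>0$ we have $f_0=f_{Q_0*\mathrm N(0,v),\,\sigma}$. A good fit therefore requires $Q$ to resemble $p_i\mathrm N(y_i,v)$ near each $y_i$.

Choose $r\in(0,1)$ so that the *cores* $[y_i-r,y_i+r]$ are disjoint and the density of $H$ is bounded away from zero on them. Assign each $Z_k$ to the nearest $y_i$, and call the atoms assigned to $y_i$ *cell* $i$. If $Z_k$ is in the core, put $z_k=Z_k-y_i$. Otherwise put $z_k=\pm(r+h_k)$, with the sign of $Z_k-y_i$, where $h_k$ is the $H$-measure of the interval between $Z_k$ and the core. Then $|z_k|\le2$, and $z_k$ has a bounded prior density in each cell.

Let $\gamma_{2j}(v)=(2j-1)!!\,v^j$, with $\gamma_0=1$, and let $\gamma_{2j+1}(v)=0$. With $L=2N+2$, define

$$\mu_{ij}=\sum_{k\in\text{cell }i}W_kz_k^j,\qquad \rho=C_0\max_{i\le d,\;0\le j\le L}|\mu_{ij}-p_i\gamma_j(v)| .$$

The matrices $(p_i\gamma_{j+l}(1))_{0\le j,l\le m}$, $m\le N$, are positive definite. We fix $C_0\ge2/\min_ip_i$ so large that their determinants stay bounded away from zero when each entry is changed by at most $1/C_0$. Put $R=\lfloor N/d\rfloor$.

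**Lemma 1.** *(a) If $v=t^2>0$, $1\le m\le N$ and $\rho\le\min(1,t^{2m})$, then every cell contains a set $P$ of $m+1$ atoms with*

$$V_P:=\prod_{k\in P}W_k\prod_{k<l\in P}(z_k-z_l)^2\ \ge\ c\,t^{m(m+1)}. \tag{3}$$

*(b) If $\rho<1$, then $-\rho\le v\le\rho^{1/R}$, and the total weight outside the cores is at most $C\rho$.*

*Neither part requires the weights to sum to one.*

*Proof.* In (a), $|\mu_{ij}/t^j-p_i\gamma_j(1)|\le1/C_0$ for $j\le2m$. Hence $\det(\mu_{i,j+l})_{0\le j,l\le m}\ge ct^{m(m+1)}$. By the Cauchy–Binet formula this determinant equals $\sum_PV_P$.

For (b), $\mu_{i2}\ge0$ gives $v\ge-\rho$. If $v>\rho^{1/R}$, then (a) with $m=R$ would produce $d(R+1)>N$ atoms. Finally, $\mu_{iL}\le\rho+C|v|^{N+1}\le C\rho$, and $|z_k|\ge r$ outside the cores. □

Let $\Sigma=\sum_kW_k|z_k|$. For $\rho<1$ we have

$$c\,\Sigma\le\|Q-Q_0\|_1\le\Sigma+C\rho\,(1+\max_k|Z_k|), \tag{4}$$

$$\Sigma^2\le\sum_kW_kz_k^2,\qquad\Big|\sum_kW_kz_k^2-v\Big|\le\rho/2. \tag{5}$$

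The lower bound in (4) holds because all mass must travel to the support of $Q_0$. For the upper bound, move each atom to the center of its cell and then correct the weights.

Let $D_K$ be the Kolmogorov distance between the distributions with densities $f_{Q,\sigma}$ and $f_0$.

**Lemma 2.** *(a) $\min(\rho,1)\le CD_K$. (b) If $\rho\le c$ and all atoms lie in the cores, then $\int(f_0-f_{Q,\sigma})^2/f_{Q,\sigma}\le C\rho^2$.*

### 2.2 What Replaces Chen's Inequality

The $n^{-1/4}$ rate comes from the inequality $\|Q-Q_0\|_1\le CD_K^{1/2}$. Its sharp counterpart for unknown $\sigma$ is as follows.

**Proposition 1.** *Let $\mathcal Y$ be a compact interval with the $y_i$ in its interior. For every $\sigma>0$ and every $Q$ on $\mathcal Y$ with at most $N$ atoms,*

$$\|Q-Q_0\|_1\le C_{\mathcal Y}\,D_K^{1/(2R)} .$$

*If $N\ge2d$, the exponent cannot be increased.*

*Proof.* We may assume that $D_K$ is small. The inequality then follows from Lemma 2(a), Lemma 1(b), (4) and (5).

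For sharpness, replace each $\delta_{y_i}$ by the $R$-point Gauss quadrature rule for $\mathrm N(y_i,t^2)$, and take $v=t^2$. The rule is exact through degree $2R-1$, so $\rho=O(t^{2R})$. Lemma 2(b) gives $D_K=O(t^{2R})$, whereas $\|Q-Q_0\|_1\ge ct$ because $R\ge2$. □

Thus an $n^{-1/2}$ rate in $D_K$ implies only an $n^{-1/(4R)}$ rate for $Q$. To find the actual rate we must know which well-fitting parameters carry the prior mass.

## 3. PRIOR MASS NEAR THE TRUE DENSITY

### 3.1 Three Uses for the Surplus Atoms

Three kinds of configuration achieve $\rho=O(\epsilon)$. Each has prior mass of order $\epsilon^{2d}$ times a further power of $\epsilon$, whose exponent we call its cost.

*Emptying.* The $N-d$ surplus weights and $v$ are $O(\epsilon)$. The cost is

$$e_E=(N-d)a .$$

*Splitting.* All weights are of order one and $\sqrt v$ is of order $\epsilon^{1/j}$. Each cell is nearly a quadrature rule of degree $j-1$ for $p_i\mathrm N(y_i,v)$. The cost is

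$$g_j=\frac{N+2}{j}+\frac{d(j-3)}2-1,\qquad j\ge2 .$$

Since $g_j-g_{j+1}=(N+2)/\{j(j+1)\}-d/2$, the least of these costs is

$$e_S=g_J,\qquad J=\min\{j:\ dj(j+1)/2\ge N+2\}. \tag{6}$$

We call $(d,N)$ *tied* if $dJ(J+1)/2=N+2$. In that case $J+1$ is a second minimizer.

*Halo.* Here $\sqrt v$ is of order $\epsilon^{1/3}$, and $d-1$ cells are split into two atoms each. The last cell has one heavy atom, surrounded by $N-2d+1$ atoms with weights of order $\epsilon^{1/3}$ at distances of order $\epsilon^{1/6}$. The cost is

$$e_H=\frac{N+2d-2}6+\frac{N-2d+1}3\,a$$

if $N>2d$, and we put $e_H=\infty$ otherwise.

Let $e=\min(e_E,e_H,e_S)$. We call $\alpha$ *critical* if two of the three costs equal $e$. The finite costs are affine in $a$ with different slopes, so at most two values are critical. For any other $\alpha$ we speak of the emptying, halo or splitting *phase*, according to which cost is least.

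### 3.2 The Volume Estimate

The next theorem shows that no other configuration has more mass. Define $t_-=t_+$ to be $\epsilon^{1/2}$ in the emptying phase, $\epsilon^{1/3}$ in the halo phase and $\epsilon^{1/J}$ in the untied splitting phase. In these cases put $b(\epsilon)=\epsilon^{2d+e}$. In the tied splitting phase put

$$t_-=\epsilon^{1/J},\qquad t_+=\epsilon^{1/(J+1)},\qquad b(\epsilon)=\epsilon^{2d+e}\log(1/\epsilon).$$

Write $\tau=\max(v,\epsilon)^{1/2}$.

**Theorem 1.** *Suppose that $N>d$ and $\alpha$ is not critical. For all small $\epsilon$ and all $T>0$,*

$$\Pi\{\rho\le\epsilon,\ \text{all atoms lie in the cores}\}\ge c\,b(\epsilon), \tag{7}$$

$$\Pi\{\rho\le\epsilon,\ T\le\tau\le2T\}\le C\epsilon^{2d+e}\min(1,\,T/t_-,\,t_+/T)^c . \tag{8}$$

*Consequently $\Pi\{\rho\le\epsilon\}\le Cb(\epsilon)$. In the halo phase we also have, for $K\ge1$,*

$$\Pi\Big\{\rho\le\epsilon,\ \min_i\sum_{k\in\text{cell }i}W_k|z_k|^3>K\epsilon\Big\}\le CK^{-c}\epsilon^{2d+e}. \tag{9}$$

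The main step of the proof is to use moments as coordinates for the atoms selected in (3). The Jacobian of this change is $V_P^2/\prod_{k\in P}W_k$, which Lemma 1 bounds from below even when other atoms collide or have tiny weights.

## 4. RATES OF ESTIMATION

For a function $Y$ of the parameters, write $Y\lesssim r_n$ if $\Pi_n\{Y\le K_nr_n\}\to1$ in $P_0^\infty$ probability for every $K_n\to\infty$. Write $Y\asymp r_n$ if the same holds for $\Pi_n\{r_n/K_n\le Y\le K_nr_n\}$. Limits of such functions are meant in posterior probability, in the same sense.

**Theorem 2.** *Suppose that $N>d$, the prior is as in Section 1.1, and $\alpha$ is not critical.*

*(a) In the emptying phase, $\|Q-Q_0\|_1\asymp n^{-1/2}$. Both $|\sigma^2-\sigma_0^2|$ and the sum of the $N-d$ smallest weights are $\lesssim n^{-1/2}$.*

*(b) In the halo phase, $\|Q-Q_0\|_1\asymp n^{-1/6}$ and $\sigma_0^2-\sigma^2\asymp n^{-1/3}$.*

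*(c) In the untied splitting phase, $\min_kW_k\asymp1$ and*

$$\|Q-Q_0\|_1\asymp n^{-1/(2J)} .$$

*If $J\ge3$ then $\sigma_0^2-\sigma^2\asymp n^{-1/J}$. If $J=2$ then $|\sigma^2-\sigma_0^2|\lesssim n^{-1/2}$.*

*(d) In the tied splitting phase, $\min_kW_k\asymp1$, $n^{1/J}(\sigma_0^2-\sigma^2)\to\infty$, and*

$$n^{1/(2J)}\|Q-Q_0\|_1\to\infty,\qquad n^{1/(2J+2)}\|Q-Q_0\|_1\to0 .$$

*There is no exact rate: for every positive sequence $r_n$ and every fixed $K$, $\Pi_n\{r_n\le\|Q-Q_0\|_1\le Kr_n\}\to0$ in probability.*

The lower bounds hold at every true mixture with $d$ components, however well separated these are. They settle when the $n^{-1/4}$ rate extends to an unknown variance.

**Corollary 1.** *Under the assumptions of Theorem 2, $\|Q-Q_0\|_1\lesssim n^{-1/4}$ if and only if $\alpha$ is in the emptying phase or $N<3d-2$. In all other cases,*

$$n^{1/4}\|Q-Q_0\|_1\to\infty\qquad\text{and}\qquad\Pi_n\{\sigma<\sigma_0\}\to1\ \text{ in probability},$$

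*so the coverage of an equal-tailed credible interval for $\sigma$, at any fixed level, tends to zero.*

*Proof.* The condition $N<3d-2$ says that $J=2$ without a tie. By Theorem 2, it remains only to exclude the halo phase under this condition. We may assume $N>2d$. At $a=1/2$ we have $e_H=g_3+1/6>g_2=e_S=e_E$. The slope of $e_H$ in $a$ lies between those of $e_S$ and $e_E$. Hence $e_H>\min(e_E,e_S)$ for every $a$. □

REMARK 1. Theorem 2 describes a draw from the posterior, which is what the blocked Gibbs sampler of Ishwaran et al. (2001, Section 4) produces at stationarity. A penalized or post-processed estimator may do better. We make no claim at the critical values of $\alpha$, and no claim of uniformity in $Q_0$ or $N$.

## 5. EXAMPLES

*The uniform prior.* If $a>1/2$, then $e_E>g_2$ and $e_H>g_3$, so the phase is splitting. This covers the uniform prior $\alpha=N$ for every $d<N$. Since $J\sim\sqrt{2N/d}$, a sufficiently conservative bound $N$ makes the rate slower than any prescribed power of $n$.

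*The prior with $\alpha=1$.* Let $N\ge4$ and $\alpha\le1$. Then $e_E<\min(1,g_2)$, while $g_j\ge6/j+(j-5)/2\ge1$ for integers $j\ge3$. If $N>2d$, also

$$e_H-e_E\ge\frac{N+2d-2}6-\frac{2N-d-1}{3N}>0 .$$

The rate is therefore $n^{-1/2}$. This supports, at fixed $N$, the preference of Ishwaran et al. (2001, Section 2.3) for this prior over the uniform one. Some restriction on $N$ is needed. For $\alpha=1$ and $d=1$, the rate is $n^{-1/6}$ when $N=2$, and the case $N=3$ is critical.

*The emptying threshold.* For fixed $d$ and large $N$ we have $e_H>N/6>e_S$. The only critical value is then $\alpha=Ng_J/(N-d)\sim\sqrt{2dN}$. Emptying thus requires $a$ to be below about $\sqrt{2d/N}$, in place of the threshold $1/2$ for a known variance.

*The bound $N=15$.* Table 1 gives the phases for the bound used in the examples of Ishwaran et al. For $d=2$, three different rates occur as $\alpha$ increases.

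| $d$ | Emptying, rate $n^{-1/2}$ | Halo, rate $n^{-1/6}$ | Splitting | Splitting rate |
|---|---|---|---|---|
| 1 | $\alpha<25/7$ | none | $\alpha>25/7$ | $n^{-1/12}$ |
| 2 | $\alpha<85/18$ | $85/18<\alpha<85/16$ | $\alpha>85/16$ | $n^{-1/8}$ |
| 3 | $\alpha<285/52$ | $285/52<\alpha<27/4$ | $\alpha>27/4$ | $n^{-1/6}$ |
| 4 | $\alpha<63/10$ | $63/10<\alpha<105/16$ | $\alpha>105/16$ | $n^{-1/6}$ |
| 5 | $\alpha<7$ | none | $\alpha>7$ | $n^{-1/6}$ |
| 6–14 | $\alpha<15/2$ | none | $\alpha>15/2$ | $n^{-1/4}$ |

Table 1: Exact posterior rates for $\|Q-Q_0\|_1$ when $N=15$.

## APPENDIX: PROOFS

### Proof of Lemma 2

(a) First, $D_K\to0$ forces $\sigma\to\sigma_0$. Along such a sequence the characteristic functions $\widehat Q(u)e^{-\sigma^2u^2/2}$ converge to that of $P_0$, so $\sigma$ is bounded. By Lévy's theorem, a subsequence of $(Q,\sigma)$ converges to a pair $(Q',\sigma')$ that also generates $P_0$, where $Q'$ has at most $N$ atoms. If $\sigma'\ne\sigma_0$, one of $Q',Q_0$ would be the convolution of the other with a nondegenerate normal law, which is impossible. We may therefore assume that $D_K$ and $|v|$ are small.

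Let $\psi$ be a polynomial times $\phi_{2\sigma_0}$, and so a linear combination of derivatives of $\phi_{2\sigma_0}$. Let $\psi_u$ be the same combination with variance $4\sigma_0^2+u$. The integral of $\psi_{-\sigma^2}$ against $f_{Q,\sigma}$ is $\int\psi\,dQ$, and against $f_0$ it is $\int\psi_v\,dQ_0$. Integration by parts bounds the difference by $C_\psi D_K$. Expanding $\psi_v$ in $v$ by the heat equation gives

$$\Big|\int\psi\,dQ-\sum_ip_i\sum_{j<L}\gamma_j(v)\frac{\psi^{(j)}(y_i)}{j!}\Big|\le C_\psi\,\eta,\qquad\eta=D_K+|v|^{N+1}. \tag{10}$$

For $\psi^*(y)=\phi_{2\sigma_0}(y)\prod_i(y-y_i)^L$ this yields $\int\psi^*dQ\le C\eta$.

Now fix $i$ and $j<L$. By Hermite interpolation there is a $\psi$, with polynomial factor of degree less than $dL$, whose Taylor polynomial of order $L-1$ is $(y-y_i)^j$ at $y_i$ and zero at the other true atoms. On the whole line,

$$\big|\psi(y)-(y-y_i)^jI\{|y-y_i|\le r\}\big|\le C\psi^*(y).$$

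By (10), the $j$th moment of $Q$ about $y_i$ over core $i$ is $p_i\gamma_j(v)+O(\eta)$. The bound on $\int\psi^*dQ$ gives the same for $j=L$. Summing the case $j=0$ over $i$ shows that the weight outside the cores is $O(\eta)$. Hence $\rho\le C\eta$, and in particular $\rho<1$. Lemma 1(b) gives $|v|^{N+1}\le|v|\rho$, and absorbing this term proves (a).

(b) Expand $\phi_\sigma(x-y)$ in $y$ about each $y_i$, and expand $\phi_{\sigma_0}(x-y_i)$ in the variance about $\sigma^2$. Then

$$f_{Q,\sigma}(x)-f_0(x)=\sum_i\sum_{j<L}\frac{(-1)^j}{j!}\{\mu_{ij}-p_i\gamma_j(v)\}\,\phi_\sigma^{(j)}(x-y_i)+\text{remainder}.$$

For small $|v|$, the remainder is at most $C(\sum_i\mu_{iL}+|v|^{N+1})e^{-0.45x^2/\sigma_0^2}$ in absolute value. Thus $|f_{Q,\sigma}-f_0|\le C\rho\,e^{-0.45x^2/\sigma_0^2}$. Since $f_{Q,\sigma}\ge ce^{-0.55x^2/\sigma_0^2}$, the claim follows. □

### Proof of Theorem 1

*Step 1: Reductions.* Let $\nu$ be the measure $\prod_kw_k^{a-1}dw_k\,dz_k$ on unnormalized weights and local coordinates. Under $w=\Gamma W$, its weight part is a constant times $\Gamma^{\alpha-1}d\Gamma$ times the Dirichlet law. Multiplying the weights by $1+O(\epsilon)$ changes $\rho$ by $O(\epsilon)$. Conversely, $\rho=O(\epsilon)$ for unnormalized weights forces $\Gamma=1+O(\epsilon)$.

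Up to constant factors, in the mass and in $\epsilon$, we may therefore replace $\Pi$ by $\epsilon^{-1}dv\,d\nu$, summed over the finitely many allocations of atoms to cells. For lower bounds this is valid when all atoms lie in the cores. Given $v$ and the allocation, the condition $\rho\le\epsilon$ factors over the cells.

For (8) and (9) we may assume that $1/a$ is not an integer. Indeed, write $\Pi^{(a)}$ for the prior with parameter $a$. The Cauchy–Schwarz inequality gives

$$\Pi^{(a)}(B)\le C\{\Pi^{(a-\eta)}(B)\,\Pi^{(a+\eta)}(B)\}^{1/2}.$$

Each phase is an open interval on which $e$ is affine in $a$, so the bounds at $a\pm\eta$, for a suitable small $\eta$, imply those at $a$.

*Step 2: The lower bound.* For emptying, take $|v|\le\epsilon$, and take $d$ atoms with positions and weights within $\epsilon$ of the true ones. Put the other atoms anywhere in the cores, with weights at most $\epsilon$. This set has mass at least $c\epsilon^{2d+e_E}$.

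For splitting, let $j$ minimize $g_j$ and put $q_j=\lceil j/2\rceil$. Then $N\ge dq_j$. This is clear for $j=2$, and for $j\ge3$ it follows from $N+2\ge dj(j-1)/2$ and $N>d$. Give every cell at least $q_j$ atoms.

Consider a cell with $k$ atoms and true weight $p$. Start from the $q_j$-point Gauss rule for $p\,\mathrm N(0,1)$, with the weight of one node shared among $k-q_j+1$ atoms. At this point the map $(w,u)\mapsto(\sum wu^l)_{0\le l<j}$ has full rank, since it involves $q_j$ distinct nodes and $2q_j\ge j$.

Let $v=t^2$ with $\epsilon^{1/(j-1)}\le t\le\epsilon^{1/j}$, and put $z=tu$. In a fixed neighborhood of the starting point, require the $l$th moment of $u$ to be within $\epsilon/t^l$ of $p\gamma_l(1)$ for each $l<j$. These tolerances are at most one. The moments of $z$ of order $j$ and above are $O(\epsilon)$ automatically. By the implicit function theorem, the resulting set has $\nu$-measure at least

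$$c\,t^k\prod_{l<j}(\epsilon/t^l)=c\,\epsilon^j\,t^{k-j(j-1)/2}. \tag{11}$$

The total mass is thus at least

$$c\,\epsilon^{dj-1}\int_{\epsilon^{1/(j-1)}}^{\epsilon^{1/j}}t^{N+2-dj(j-1)/2}\,\frac{dt}t .$$

For $j=J$ this is of order $\epsilon^{2d+e_S}$. In the tied case, $j=J+1$ gives the extra logarithm.

For the halo, let $\epsilon^{1/3}/2\le t\le\epsilon^{1/3}$. In $d-1$ cells use (11) with $k=2$ and $j=3$, which gives $c\epsilon^{8/3}$ each. In the last cell take $\ell=N-2d+1\ge2$ light atoms $w=t\omega$, $z=\sqrt t\,u$. Let $(\omega,u)$ range near a point where every $u$ is $\pm1$, every $\omega$ is positive, and each sign carries total $\omega$-weight $p/2$. Require

$$\Big|\sum\omega u^2-p\Big|\le t,\qquad\Big|\sum\omega u^3\Big|\le\sqrt t .$$

The two constraints have independent gradients, so the light atoms have measure at least $ct^{\ell(a+1/2)+3/2}$.

Choose the heavy atom so that the moments of orders zero and one are within $\epsilon$ of $p$ and $0$. This contributes $c\epsilon^2$. The heavy atom has $z=O(t^{3/2})$, so all the other moment errors are $O(\epsilon)$. The total exponent is

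$$-1+\tfrac23+\tfrac83(d-1)+\tfrac52+\tfrac13\ell(a+\tfrac12)=2d+e_H .$$

This proves (7).

*Step 3: The range $|v|\le\epsilon$.* Put $a_j=\min(a,1/j)$. The heaviest atom in a cell has weight at least $c$. Given the other atoms, its pair $(w,wz)$ lies in a square of side $2\epsilon$, so it contributes at most $C\epsilon^2$. Every other atom satisfies $w\le C\min(1,\epsilon/z^2)$ and contributes at most

$$C\int_0^2\min(1,\epsilon/z^2)^a\,dz\le C\epsilon^{a_2}.$$

The mass of this range is at most $C\epsilon^{2d+\min(e_E,\,g_2)}$.

By Lemma 1(b), the remaining values of $v$ are covered by the ranges

$$v=t^2,\qquad t^{2m+2}\le\epsilon\le t^{2m},\qquad m=1,\ldots,R-1. \tag{12}$$

*Step 4: One cell in the range (12).* Consider a cell with $k$ atoms. By Lemma 1(a), $k\ge m+1$. Put $\lambda=\epsilon/t^{2m}\in[t^2,1]$. We have $\sum w\le2$, $\sum wz^{2m}\le Ct^{2m}$ and $\sum wz^{2m+2}\le C\epsilon$. By the Cauchy–Schwarz inequality,

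$$u:=t^{-2m}\sum w|z|^{2m+1}\le C\sqrt\lambda .$$

Let $U_0=\max(t,\lambda)$, and consider those of the numbers $U_0,2U_0,4U_0,\ldots$ that do not exceed $\sqrt\lambda$. The *class* $U$ of the cell is the largest of them that is at most $u$, or $U_0$ if there is none. Thus $u\le CU$ always, and $u\ge U$ if $U>U_0$. Every atom in a cell of class $U$ has $w\le C\bar w(|z|)$, where

$$\bar w(z)=\min\Big\{1,\ \frac{t^{2m}}{z^{2m}},\ \frac{t^{2m}U}{z^{2m+1}},\ \frac{\epsilon}{z^{2m+2}}\Big\}.$$

Put

$$\beta(x)=\min\{1,(t/|x|)^{2m}\}^a,\qquad I_1=\int_0^U\beta(z)\,dz,\qquad I_2=\int_0^1\bar w(z)^a\,dz .$$

We claim that the cells of class $U$ have $\nu$-measure at most

$$C\,\epsilon^{2m+1}\,t^{-2m^2}\,\frac\lambda U\,I_1\,I_2^{\,k-m-1}. \tag{13}$$

At the price of a constant, fix the set $P$ in (3). Given the other atoms, replace the atoms in $P$ by their moments of orders $0,\ldots,2m+1$. This map is injective up to permutation, because the difference of two such measures has at most $2m+2$ support points. Its Jacobian is the confluent Vandermonde determinant

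$$\prod_Pw\prod_{l<l'\in P}(z_l-z_{l'})^4=V_P^2\Big/\prod_Pw .$$

In the new coordinates, $\nu$ therefore has density

$$V_P^{-2}\prod_Pw^a\le Ct^{-2m(m+1)}\prod_Pw^a .$$

Each of the first $2m+1$ coordinates lies in an interval of length $2\epsilon$. Write the last one as $t^{2m}x$. Then $|x|\le CU$, and

$$\Big|x+t^{-2m}\sum_{l\notin P}w_lz_l^{2m+1}\Big|\le\lambda. \tag{14}$$

The outermost atom in $P$ has $|z|\ge c|x|$, because $\sum_Pwz^{2m}\le Ct^{2m}$. Hence $\prod_Pw^a\le C\beta(x)$. The first $2m+1$ coordinates and the powers of $t$ give the factor $\epsilon^{2m+1}t^{-2m^2}$. It remains to integrate over $x$ and the atoms outside $P$. Each such atom contributes at most $CI_2$, and there are three cases.

(i) Suppose $U=U_0$. By (14), the integral over $x$ is at most $C\int_0^\lambda\beta$. This equals $C(\lambda/U)I_1$, whether $U_0=\lambda$ or $U_0=t$.

(ii) Suppose $U>U_0$ and some atom in $P$ has $w|z|^{2m+1}\ge t^{2m}U/k$. That atom has $|z|\ge cU$, so $\prod_Pw^a\le C\beta(U)$. The integral over $x$ is at most $C\lambda\beta(U)\le C(\lambda/U)I_1$.

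(iii) Otherwise $U>U_0$ and some atom outside $P$ satisfies that inequality. Given its position, its weight lies between $w'=t^{2m}U/(k|z|^{2m+1})$ and $Cw'$, and $w'\le C\bar w(|z|)$. Given also $x$ and the other atoms outside $P$, (14) confines this weight to an interval of length $Cw'\lambda/U$. The atom therefore contributes only $C(\lambda/U)I_2$. Integrating over $|x|\le CU$ then gives $CI_1$.

This proves (13).

*Step 5: The exponent is affine.* On $(0,1]$, the function $z\bar w(z)^a$ is piecewise a power of $z$. Its breakpoints are $t\le U\le\lambda/U$, and its successive exponents are

$$1,\qquad1-2ma,\qquad1-(2m+1)a,\qquad1-(2m+2)a .$$

These are decreasing and nonzero. So $I_2$ is at most a constant times the maximum of the function. The maximum is attained at one of $t,U,\lambda/U,1$, and which one depends only on $a$ and $m$. Likewise $I_1\le C\max_{z\le U}z\beta(z)$, with the maximum at $t$ or $U$.

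Write $t=\epsilon^s$ and $U=\epsilon^\zeta$. With these maxima inserted, (13) becomes $C\epsilon^{\varphi_k(s,\zeta)}$ for an affine function $\varphi_k$. The constraints $\max(t,\lambda)\le U\le\sqrt\lambda$ describe the triangle with corners

$$x_{2m}=\Big(\frac1{2m},\,0\Big),\qquad x_{2m+1}=\Big(\frac1{2m+1},\frac1{2m+1}\Big),\qquad x_{2m+2}=\Big(\frac1{2m+2},\frac1{2m+2}\Big).$$

At $x_j$ we have $\bar w(z)=\min(1,\epsilon/z^j)$ on $(0,1]$, so the maximum for $I_2$ is $\epsilon^{a_j}$. The maximum for $I_1$ is $\epsilon^{a_{2m}}$ at $x_{2m}$, and is $t$ at the other two corners. Substitution gives, at all three corners,

$$\varphi_k(x_j)=\frac{j+1}2+\frac{q_j}j+(k-q_j)a_j. \tag{15}$$

For cell sizes $k_1,\ldots,k_d$ and classes $U_i=\epsilon^{\zeta_i}$, the mass element is therefore at most $C\epsilon^{2d+\Phi}\,dt/t$, where

$$\Phi(s,\zeta_1,\ldots,\zeta_d)=2s-1-2d+\sum_i\varphi_{k_i}(s,\zeta_i).$$

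*Step 6: Minimizing $\Phi$.* The domain of $\Phi$ consists of two pyramids with a common base, the cube $[s/2,s]^d$ at $s=1/(2m+1)$. It is the convex hull of two kinds of points. At the three *pure* points, all cells sit at the same corner $x_j$. At the *mixed* points, a nonempty set of cells sits at

$$x'=\Big(\frac1{2m+1},\frac1{4m+2}\Big)=\frac{m\,x_{2m}+(m+1)\,x_{2m+2}}{2m+1},$$

and the other cells sit at $x_{2m+1}$.

By (15), the value of $\Phi$ at a pure point is

$$\tilde g_j=g_j-(N-dq_j)(1/j-a_j).$$

Thus $\tilde g_2=\min(e_E,g_2)$, and $\tilde g_j=g_j$ if $a>1/j$. If $j\ge3$ and $a<1/j$, then

$$\tilde g_j-e_E=\frac2j-1+d\Big\{\frac{j-3}2+\frac{q_j}j-(q_j-1)a\Big\}>\frac3j-1+\frac{j-3}2\ge0. \tag{16}$$

Hence $\tilde g_j\ge e$ always. Equality occurs only for $j=2$ in the emptying phase, and for the minimizers of $g_j$ in the splitting phase.

For the mixed points, (15) gives

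$$\varphi_k(x')-\varphi_k(x_{2m+1})=\frac{ma_{2m}-\kappa(k-m-1)}{2m+1},$$

where $\kappa=(2m+1)a_{2m+1}-ma_{2m}-(m+1)a_{2m+2}$. The sequence $ja_j=\min(1,ja)$ is concave, so $\kappa\ge0$. Moreover $\kappa>0$ exactly when $1/(2m+2)<a<1/(2m)$. The value at any mixed point is therefore at least

$$h_m=\tilde g_{2m+1}+\frac{ma_{2m}-\kappa\{N-d(m+1)\}}{2m+1}=\frac{m\{\tilde g_{2m}-(d-1)a_{2m}\}+(m+1)\tilde g_{2m+2}}{2m+1}. \tag{17}$$

The second expression comes from evaluating $\Phi$ in two ways at the point where all cells sit at $x'$.

If $\kappa\{N-d(m+1)\}=0$, the first expression gives $h_m>e$. Suppose instead that this product is positive.

For $m\ge2$ we then have $a<1/4$, and the identity in (16) gives

$$\tilde g_{2m}-e_E=(m-1)\{d(1-a)-1/m\}\ge\tfrac34d-\tfrac12>(d-1)a .$$

The second expression in (17) again gives $h_m>e$.

For $m=1$, (17) reads

$$h_1=\{e_E-(d-1)a+2g_4\}/3=e_H .$$

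A mixed point attains this value only if exactly one cell sits at $x'$ and every other cell has exactly two atoms. When $d=1$, we have $e_H=(e_E+2g_4)/3\ge\min(e_E,e_S)$, so the halo phase requires $d\ge2$.

*Step 7: Summation.* We have shown that $\Phi\ge e$. For a given $m$ and allocation, the set $F=\{\Phi=e\}$ is empty or a single point, except in the tied splitting phase. There it may also be the segment joining the pure points with $j=J$ and $j=J+1$. In every case $\epsilon^s\in[t_-,t_+]$ on $F$.

If $F$ is empty, the contribution is $O(\epsilon^{2d+e+c})$, since logarithmic factors can be absorbed. Otherwise $\Phi-e\ge c\operatorname{dist}(\cdot,F)$, because $\Phi$ is affine on a polytope. As $F$ is an affine graph over its $s$-coordinate, the sums over the dyadic classes $U_i$ are geometric. They leave at most

$$C\epsilon^{2d+e}\min(1,\,t/t_-,\,t_+/t)^c\,\frac{dt}t .$$

The range in Step 3 has $\tau=\sqrt\epsilon$. It contributes $O(\epsilon^{2d+e})$ if $t_-=\sqrt\epsilon$, and $O(\epsilon^{2d+e+c})$ otherwise. Since $\sqrt\epsilon\le\tau\le1$, these bounds prove (8).

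In the halo phase, a nonempty $F$ has $m=1$, and at its single point some cell has $t=U_i=\epsilon^{1/3}$. The event in (9) forces $t^2U_i\ge cK\epsilon$ for that cell. The same geometric bound then gains a factor $K^{-c}$. The terms $O(\epsilon^{2d+e+c})$ also satisfy (9), because the event is empty unless $K\le C/\epsilon$. □

### Proof of Theorem 2

*Step 1: From the prior to the posterior.* We use the testing and shell argument of Ghosal, Ghosh and van der Vaart (2000), with Kolmogorov tests as in Ishwaran et al. (2001). Let $\Pi^\epsilon=\Pi(\cdot\mid\rho\le\epsilon)$ and $\epsilon_n=n^{-1/2}$. We claim that, for any sets $B_n$,

$$\Pi^{K\epsilon_n}(B_n)\to0\ \text{ for every fixed }K\quad\Longrightarrow\quad E_0\Pi_n(B_n)\to0. \tag{18}$$

Let $A_n=\int\prod_i(f_{Q,\sigma}/f_0)(X_i)\,d\Pi$. Restrict this integral to the set in (7) with $\epsilon=\epsilon_n$. Jensen's inequality and Lemma 2(b) give

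$$E_0A_n^{-1}\le C(1+C/n)^n/b(\epsilon_n).$$

Hence $P_0^n\{A_n<\delta b(\epsilon_n)\}\le C\delta$.

Let $G_n$ be the event that the empirical distribution is within Kolmogorov distance $M\epsilon_n$ of $P_0$. An empirical distribution function deviates from the true one by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart 1990). Thus $P_0^n(G_n^c)\le2e^{-2M^2}$. By Lemma 2(a), if $K\ge CM$ and $n$ is large, then $P_{Q,\sigma}^n(G_n)\le2e^{-cn\min(\rho,1)^2}$ whenever $\rho>K\epsilon_n$. Fubini's theorem gives

$$E_0\Pi_n(B_n)\le C\delta+2e^{-2M^2}+\frac{\Pi(B_n,\ \rho\le K\epsilon_n)+2\int_{\rho>K\epsilon_n}e^{-cn\min(\rho,1)^2}d\Pi}{\delta\,b(\epsilon_n)} .$$

By Theorem 1, the last integral is at most

$$C\,b(\epsilon_n)\sum_{l\ge0}(2^lK)^{2d+e}\exp(-c4^lK^2)+\exp(-cn).$$

Letting $n\to\infty$, then $K\to\infty$, and finally $M\to\infty$ and $\delta\to0$, proves (18).

It therefore suffices to prove the assertions under $\Pi^\epsilon$ as $\epsilon\to0$, with $\epsilon$ in place of $n^{-1/2}$. From now on, stochastic orders refer to $\Pi^\epsilon$.

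*Step 2: Distant atoms.* An atom outside the cores has weight $O(\epsilon)$, so moving it anywhere keeps $\rho\le C\epsilon$. For large $K$ this gives

$$\Pi\{\rho\le\epsilon,\ |Z_k|>K\}\le H\{|Z|>K\}\,\Pi\{\rho\le C\epsilon\}.$$

Thus $\max_k|Z_k|=O_p(1)$. By (4), we may replace $\|Q-Q_0\|_1$ by $\Sigma$. By (5), $\Sigma\le C\tau$. Outside the tied splitting phase, (7) and (8) show that $\tau/t_-$ and its reciprocal are $O_p(1)$. This proves the statements about $\sigma$ in (a), (b) and (c), and the upper bounds for $\Sigma$ in (b) and (c).

*Step 3: Emptying.* Here $a<1/2$, because $e_E<g_2$. Since $v=O_p(\epsilon)$, we may restrict attention to $|v|\le K\epsilon$ and use Step 3 of the preceding proof with $K\epsilon$ in place of $\epsilon$.

An atom that is not the heaviest in its cell and has $|z|\le\delta$ contributes at most $C_K\epsilon^a\delta^{1-2a}$. So each of the $N-d$ lighter atoms has $1/|z|=O_p(1)$, and hence weight $O_p(\epsilon)$. The first-moment constraints then place the heaviest atoms at $z=O_p(\epsilon)$. Thus $\Sigma=O_p(\epsilon)$.

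Conversely, $\Sigma\le\delta\epsilon$ confines the coordinate $wz$ of a heaviest atom to an interval of length $C\delta\epsilon$. Within $|v|\le K\epsilon$, this event has probability at most $C_K\delta$. This proves (a).

*Step 4: Halo.* Here $v$ has exact order $\epsilon^{2/3}$. With probability tending to one, $\mu_{i2}\ge p_iv/2$ in every cell. By (9), some cell $i$ has $\sum W_k|z_k|^3=O_p(\epsilon)$. The Cauchy–Schwarz inequality in that cell gives

$$\Sigma\ge\mu_{i2}^2\Big/\sum_{k\in\text{cell }i}W_k|z_k|^3 .$$

Hence $\epsilon^{1/3}/\Sigma=O_p(1)$, which proves (b).

*Step 5: Splitting.* Choose $\eta>0$ so that $a-\eta$ is also in the splitting phase. The function $b$ is the same for both parameters, so

$$\Pi^{(a)}\{\rho\le\epsilon,\ \min_kW_k\le\delta\}\le C\delta^\eta\,\Pi^{(a-\eta)}\{\rho\le\epsilon\}\le C\delta^\eta\,b(\epsilon).$$

Thus $1/\min_kW_k=O_p(1)$. Also

$$\Sigma\ge\min_kW_k\cdot\max_k|z_k|\ge\min_kW_k\cdot\Big(\sum_kW_kz_k^2\Big)^{1/2}. \tag{19}$$

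Suppose first that there is no tie. If $J\ge3$, then $v/\epsilon\to\infty$, and (5) and (19) give $\tau/\Sigma=O_p(1)$. If $J=2$, restrict again to $|v|\le K\epsilon$. On $\{\max_k|z_k|\le\delta\sqrt\epsilon\}$, each of the $N-d\ge1$ lighter atoms contributes at most $C\delta\sqrt\epsilon$. This event therefore has probability at most $C_K\delta$, and (19) completes the proof of (c).

In the tied case, (7) and (8) give

$$\Pi^\epsilon\{T\le\tau\le2T\}\le\frac{C\min(1,\,T/t_-,\,t_+/T)^c}{\log(1/\epsilon)} .$$

Summing over dyadic $T$ shows that $\tau/t_-\to\infty$ and $\tau/t_+\to0$. It also shows that $\sup_T\Pi^\epsilon\{T\le\tau\le KT\}\to0$ for every fixed $K$. In particular $v=\tau^2$ with probability tending to one, and $v/\epsilon\to\infty$. By (5) and (19), both $\Sigma/\tau$ and $\tau/\Sigma$ are $O_p(1)$. This proves (d). □
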